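\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]
\newcommand{\G}{\mathcal{G}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\rank}{\mathit{rank}}
\newcommand{\OPT}{\mathit{OPT}}
\newcommand{\MPoA}{\mathrm{MPoA}}
\newcommand{\MPoS}{\mathrm{MPoS}}

\title{The Mixed Price of Stability of Coordination Mechanisms\\ with Rank-Based Utilities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a coordination mechanism with rank-based utilities, each machine serves jobs according to its own priority list, and each job selects a machine so as to finish ahead of as many other jobs as possible. Lavie and Tamir showed that on $m$ identical machines every pure Nash equilibrium is within a factor $2-\frac1m$ of the optimal makespan, just as without competition. However, pure equilibria need not exist. We ask what happens to this guarantee when the jobs randomize and minimize their expected rank, with completion time as a small secondary term.

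We show that nothing is left of it. For every $m\ge2$, the mixed price of stability on $m$ identical machines is exactly $m$. That is, there are games in which \emph{every} mixed equilibrium is almost as bad as running all the jobs on one machine. The same holds if a job's cost is a positive power, or the logarithm, of its rank. The construction uses machine-dependent lists and exponentially many jobs, and for expected rank we prove that a loss linear in $m$ requires both. In particular, for games with at most $n$ jobs, where $n\ge m^3$, the mixed prices of anarchy and stability are $\Theta(\min\{m,\log n\})$.
\end{abstract}

\section{Introduction}

When the jobs in a scheduling system belong to different users, the schedule results from their individual choices. A \emph{coordination mechanism}~\cite{CKN04} steers these choices by fixing the order in which each machine serves the jobs that select it. On identical machines, little steering is needed. If every job minimizes its completion time, then for any priority lists a pure Nash equilibrium exists, and its makespan is less than twice the optimum~\cite{RST21}.

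Users who race one another have a different objective: they care about their place in the finishing order. Lavie and Tamir~\cite{LT25} introduced coordination mechanisms with such \emph{rank-based utilities}. They found that competition can destroy pure equilibria, already with two jobs and two machines. They also found that on identical machines it leaves the worst-case efficiency of pure equilibria unchanged.

The second finding applies only to games that have a pure equilibrium. Every game has a mixed equilibrium, and randomizing is natural for a job that is chased from machine to machine by a competitor with higher priority. This raises the following question.

\begin{quote}
\emph{Does every game with rank-based utilities on identical machines have a reasonably efficient equilibrium, once the jobs are allowed to randomize?}
\end{quote}

The answer is negative, by the largest possible margin. No assignment to $m$ identical machines is worse than the optimum by a factor of more than $m$. We construct games in which all mixed equilibria come arbitrarily close to this factor. In these games, $m$ jobs of almost equal length select the same machine with probability close to $1$, and the other machines are then almost idle. We also determine how many jobs are needed for such a loss.

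\subsection{Notation and Problem Statements}

We use the model of~\cite{LT25} with identical machines. A game $G$ has $n\ge2$ jobs and $m\ge2$ machines $M_0,\ldots,M_{m-1}$. Every job has a positive length, and $W$ denotes the total length. Machine $M_i$ has a \emph{priority list} $\pi_i$, which is a linear order of all the jobs. The list is \emph{global} if it is the same for all machines.

In a pure profile $s$, every job selects a machine, and every machine processes its jobs in the order of its list, without preemption or idle time. Let $C_z(s)$ be the completion time of job $z$. Tied jobs share the average of their positions, so the rank of $z$ is
\[
\rank_z(s)=1+|\{y: C_y(s)<C_z(s)\}|+\tfrac12|\{y\ne z: C_y(s)=C_z(s)\}|.
\]
A job prefers a lower rank and, for a given rank, an earlier completion time. The makespan is $C_{\max}(s)=\max_z C_z(s)$, and $\OPT(G)$ is its minimum over all pure profiles.

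To compare random outcomes, we give job $z$ the cost
\begin{equation}\label{eq:cost}
\rank_z(s)+\lambda\, C_z(s),\qquad\text{where } 0<\lambda\le \frac{1}{2W}.
\end{equation}
Ranks are multiples of $\frac12$, and completion times differ by less than $W$. Hence this cost represents exactly the above preferences over pure profiles. Our bounds hold for every $\lambda$ in this range.

In a \emph{mixed profile} the jobs select their machines independently at random. A job \emph{uses} a machine if it selects it with positive probability. The profile is a \emph{mixed Nash equilibrium} (mixed NE) if every job uses only machines that minimize its expected cost. A mixed NE always exists~\cite{Nash51}. One could instead require each job to minimize its expected rank first and its expected completion time second. A profile with this property is a mixed NE for all small enough $\lambda$, so our bounds on all mixed NE apply to it too.

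\begin{definition}
The \emph{mixed price of anarchy} $\MPoA(G)$ is the maximum of $\E[C_{\max}]/\OPT(G)$ over the mixed NE of $G$. The \emph{mixed price of stability} $\MPoS(G)$ is the minimum of the same ratio. For a class of games, each measure is the supremum over the games in the class.
\end{definition}

Since $C_{\max}(s)\le W\le m\cdot\OPT(G)$ for every $s$, we always have $\MPoS(G)\le\MPoA(G)\le m$.

\subsection{Pure vs.\ Mixed Equilibria}

The basic example of~\cite{LT25} has two machines and two unit jobs, where $a$ precedes $b$ in both lists. Job $a$ wants to share a machine with $b$, and $b$ wants to avoid this. The game is matching pennies, and in its unique mixed NE both jobs select uniformly. The expected makespan is $\frac32$, which agrees with the bound $2-\frac1m$ for pure equilibria.

Here is an informal account of why larger games behave differently. In a pure profile, the last job on an overloaded machine gains by moving to a lightly loaded one. In a mixed profile, the overloaded machine may turn out to be empty. Suppose that in this rare event the job finishes ahead of a large crowd, which it cannot beat from any other machine. In the common event it finishes very late, but it loses only to the few long jobs ahead of it, and its rank does not record by how much. If the crowd is large enough, the job takes this gamble.

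The gamble disappears as soon as one long job with higher priority selects the machine with probability $1$. So the main difficulty is to force the long jobs to leave the machine occasionally, but rarely, in \emph{every} equilibrium. We do so by making each long job, except the last, play a biased version of the above chase against the crowd.

\subsection{Related Work}

Mixed equilibria of load balancing games were the original subject of the price of anarchy~\cite{KP09}. When a job's cost is the load on its machine, the tight bound for identical machines is $\Theta(\log m/\log\log m)$, as shown by Czumaj and V\"ocking~\cite{CV07} and by Koutsoupias et al.~\cite{KMS03}. The proof bounds the expected load of each machine and then applies concentration. Our upper bounds follow the same outline.

Coordination mechanisms are due to Christodoulou et al.~\cite{CKN04}, and Immorlica et al.~\cite{ILMS09} analyzed the standard ordering policies. Ravindran Vijayalakshmi et al.~\cite{RST21} allowed an arbitrary list on each machine. For identical machines without competition, they proved that the pure prices of anarchy and stability are $2-\frac1m$.

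Rosner and Tamir~\cite{RT23} studied rank-based utilities on machines without priority lists, and showed that competition can lead to poor outcomes there. The closest work to ours is that of Lavie and Tamir~\cite{LT25}. They proved the tight bound $2-\frac1m$ for games that have a pure equilibrium. For games that have none, they studied sink equilibria: on identical machines for unit jobs with a global list, and on two related machines. Their observation that a job can gain by moving in front of a competitor is a building block of our construction.

Outside scheduling, Brandt et al.~\cite{BFHS09} studied games whose outcomes are rankings. Goldberg et al.~\cite{GGKV13} showed that the price of stability is unbounded in ranking games with costly effort. Immorlica et al.~\cite{IKLMPT11} asked how well an optimization problem is solved by two players who only try to beat each other. The idea that rank-order rewards encourage risk taking is well known in the theory of tournaments; see Hvide~\cite{Hvide02}. We know of no earlier bounds for mixed equilibria in the model of~\cite{LT25}.

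\subsection{Our Results}

We consider the following classes:
\begin{itemize}
\item $\G^P_m$ -- games on $m$ identical machines with arbitrary priority lists.
\item $\G^P_{m,n}$ -- games in $\G^P_m$ with at most $n$ jobs.
\end{itemize}

In Section~\ref{sec:lower} we prove the main result: $\MPoS(\G^P_m)=\MPoA(\G^P_m)=m$ for every $m\ge2$. If the same instances are played without competition, all their pure equilibria are almost optimal.

In Section~\ref{sec:upper} we show that every game with $n$ jobs has $\MPoA=O(\log n)$. It follows that both measures are $\Theta(\min\{m,\log n\})$ for $\G^P_{m,n}$ when $n\ge m^3$. We also observe that with a global list, some mixed NE is within a factor $O(\log m/\log\log m)$ of the optimum.

In Section~\ref{sec:risk} we show that the main result does not depend on costs being linear in the rank. It holds for a family of costs that includes all positive powers of the rank and its logarithm.

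\section{The Mixed Price of Stability on Identical Machines}\label{sec:lower}

The main case of the following theorem is $\ell=m$. Smaller values of $\ell$ are needed in Section~\ref{sec:upper}.

\begin{theorem}\label{thm:main}
Let $2\le\ell\le m$, and let $\eps\le\frac1{100}$ be the reciprocal of a positive integer. There is a game $G(m,\ell,\eps)\in\G^P_m$ with at most $m^2\eps^{-4\ell}$ jobs, including jobs $g_1,\ldots,g_\ell$ of length greater than $1$, such that
\begin{enumerate}
\item the optimal makespan is at most $2+\eps$, and at most $1+\eps$ if $\ell=m$, and
\item in every mixed NE, each of $g_1,\ldots,g_\ell$ selects $M_0$ with probability at least $1-5\eps$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $N=m^2\eps^{-3\ell}$ and $\gamma=\eps/(3m^2)$. There are three kinds of jobs.
\begin{enumerate}
\item \emph{Long jobs} $g_1,\ldots,g_\ell$. The length of $g_j$ is $p_j=1+jm\gamma$.
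\item \emph{Anchors} $a_1,\ldots,a_{m-1}$. The length of $a_i$ is $t_i=(m^2+i)\gamma$ if $i<\ell$, and $t_i=2+i\gamma$ if $i\ge\ell$. We also set $t_0=0$.
\item \emph{Short jobs}, forming a set $X$ of size $N$ and a set $Y$ of size $N/\eps$. They all have the same length $\sigma$, chosen so that their total length is $\gamma/2$.
\end{enumerate}
The priority lists begin as follows, where each of $X$ and $Y$ appears in a fixed order:
\begin{align*}
\pi_0&=(g_1,X,Y,\ldots), &
\pi_i&=(a_i,g_i,X,Y,\ldots)\quad\text{for }2\le i<\ell,\\
\pi_1&=(a_1,Y,g_1,X,\ldots), &
\pi_i&=(a_i,X,Y,\ldots)\quad\text{for }\ell\le i<m.
\end{align*}
Each list continues with the remaining long jobs by increasing index, and ends with the remaining anchors by increasing index. For $1\le j<\ell$, we call $M_j$ the \emph{home} of $g_j$. Job $g_\ell$ has no home. A machine is \emph{foreign} to $g_j$ if it is neither $M_0$ nor its home.

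The number of jobs is at most $2N/\eps\le m^2\eps^{-4\ell}$. Assign $a_i$ to $M_i$, $g_j$ to $M_{j-1}$, and the short jobs to $M_0$. The first $\ell$ machines then have load at most $1+(2m^2+m)\gamma\le1+\eps$, and the others have load at most $2+\eps$. This proves the first statement.

For the second statement, fix a mixed NE.

\begin{claim}\label{cl:anchors}
Every anchor $a_i$ uses only $M_i$. The jobs of $Y$ use only $M_0$ and $M_1$, and the jobs of $X$ use only $M_0,\ldots,M_{\ell-1}$.
\end{claim}

\begin{proof}
Fix the choices of all jobs except $a_i$, and move $a_i$ from some $M_k$, $k\ne i$, to $M_i$. It now completes at time $t_i$, its earliest possible time. The only jobs that become earlier are those that followed it on $M_k$. These are longer anchors, so they still complete after $t_i$. Thus the rank of $a_i$ does not increase, and its completion time strictly decreases if some job preceded it on $M_k$.

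Hence, if $a_i$ uses $M_k$, then no job that precedes $a_i$ in $\pi_k$ uses $M_k$. Any job of $X$ could then be first on $M_k$ with certainty. It would have the least possible completion time $\sigma$ and rank at most $(m+1)/2$. But the ranks of the jobs of $X$ always sum to at least $N(N+1)/2$, so one of them has expected rank at least $(N+1)/2$. This job would deviate, a contradiction.

Now let $z\in Y$ and $i\ge2$, or let $z\in X$ and $i\ge\ell$. On $M_1$, job $z$ completes before $t_1+\gamma$ in the first case and before $2$ in the second. In both cases this is before $t_i$. Moving $z$ from $M_i$ to $M_1$ advances only jobs on $M_i$, and none of these completes before $t_i$. So the move does not increase the rank of $z$, and it strictly reduces its completion time.
\end{proof}

\paragraph{The finishing order.}
For $0\le i<\ell$, let \emph{block $i$} be the set of short jobs on $M_i$, except that the jobs of $Y$ on $M_1$ belong to no block. Block $0$ is \emph{delayed} if $g_1$ is on $M_0$. Block $i\ge1$ is \emph{delayed} if $g_i$ is on $M_i$.

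If block $i$ is not delayed, its jobs complete in $(t_i,t_i+\gamma)\subset(0,1)$. The jobs of $Y$ on $M_1$ always complete in $(t_1,t_1+\gamma)$, ahead of block $1$. A delayed block $0$ completes in $(p_1,p_1+\gamma)$, and a delayed block $i\ge1$ completes in $(t_i+p_i,t_i+p_i+\gamma)$. These last intervals lie in $(1,2)$. The lengths satisfy
\begin{equation}\label{eq:times}
\begin{aligned}
p_1+\gamma\le p_j,\quad p_j+\gamma&\le t_1+p_1 &&\text{for }2\le j\le\ell,\\
t_i+p_i+\gamma&\le t_1+p_j &&\text{for }1\le i<j\le\ell.
\end{aligned}
\end{equation}
So the undelayed blocks finish first, by increasing index, followed by the delayed blocks, by increasing index. This order depends only on the choices of the long jobs, and we apply it to empty blocks too.

We use the following quantities.
\begin{itemize}
\item $B_i$ is the expected size of block $i$, and $d_i$ is the probability that block $i$ is delayed.
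\item $\bar Y$ is the expected number of jobs of $Y$ on $M_1$.
\item $e_j$ is the probability that $g_j$ is not on $M_0$, and $q_j=e_1e_2\cdots e_j$.
\item $T_j=\sum_{j<k<\ell}B_k$ and $F_j=\sum_{j<k<\ell}d_kB_k$.
\end{itemize}
Note that $d_0=1-e_1$, and that $d_j\le e_j$ for $1\le j<\ell$. Our goal is to prove $e_j\le5\eps$ for all $j$.

\paragraph{The equilibrium conditions.}
For a long or short job $z$, let $u_z(i)$ be the expected number of other short jobs that complete after $z$ when $z$ selects $M_i$, with a tie counted as one half. At most $2m-1$ jobs are not short, and $0<\lambda C_z\le\frac12$. Therefore,
\begin{equation}\label{eq:approx}
\text{if $z$ uses $M_i$, then } u_z(i)\ge u_z(k)-2m \text{ for every } k.
\end{equation}
We absorb such errors in $\eta=2m+1$, which is negligible compared with $N$:
\begin{equation}\label{eq:small}
(m+2)\eta\le5m^2=5\eps^{3\ell}N\le\eps^2N/1000.
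\end{equation}

Consider a long job $g_j$. At home, it finishes ahead of block $j$ and of the delayed blocks with larger index, and ahead of no other short job. On a foreign machine it completes no earlier than $t_1+p_j$, and block $j$ (if $j<\ell$) is not delayed. By~\eqref{eq:times},
\begin{equation}\label{eq:home}
u_{g_j}(j)=B_j+F_j\quad(j<\ell),\qquad u_{g_j}(i)\le F_j\quad(M_i\text{ foreign to }g_j).
\end{equation}
Similarly,
\begin{equation}\label{eq:g1}
u_{g_1}(0)=B_0+F_1.
\end{equation}
Suppose that $g_j$ is on $M_0$, where $j\ge2$. If one of $g_1,\ldots,g_{j-1}$ is there too, then $g_j$ completes after time $2$, behind all short jobs. Otherwise it completes in $[p_j,p_j+\gamma)$, ahead of exactly the delayed blocks. By independence,
\begin{equation}\label{eq:gamble}
u_{g_j}(0)=\sum_{i=1}^{j-1}B_i\Pr[\,g_i\text{ is on }M_i\text{ and }g_1,\ldots,g_{j-1}\text{ avoid }M_0\,]+q_{j-1}F_j.
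\end{equation}

Next consider the short jobs. Let $v_i$ be the expected number of short jobs outside block $i$ that come after it in the finishing order. Blocks $0$ and $1$ are never both delayed. For any other pair of blocks, the delays are independent. Hence
\begin{equation}\label{eq:v}
\begin{aligned}
v_0&=e_1(\bar Y+T_0)+d_0F_1,\\
v_1&=d_0B_0+(1-d_1)T_1+d_1F_1,\\
v_j&=(1-d_j)\Big(\sum_{k=0}^{j-1}d_kB_k+T_j\Big)+d_jF_j\qquad(2\le j<\ell).
\end{aligned}
\end{equation}
Every $z\in X$ has $u_z(k)\ge v_k-1$ for $k<\ell$, since $z$ itself contributes at most $1$ to $v_k$. If $B_i>0$, let $z$ be the last job in $\pi_i$ that belongs to block $i$ with positive probability. No job ever follows $z$ within this block, so $u_z(i)\le v_i$. If $z\in X$, then~\eqref{eq:approx} gives
\begin{equation}\label{eq:blocks}
B_i>0\ \Longrightarrow\ v_i\ge v_k-\eta\ \text{ for all }k<\ell.
\end{equation}
By Claim~\ref{cl:anchors}, this holds for every $i\ge1$. The next claim extends it to $i=0$.

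\begin{claim}\label{cl:Y}
The jobs of $Y$ use only $M_1$. Consequently, $\bar Y=N/\eps$, $\sum_iB_i=N$, and~\eqref{eq:blocks} holds for all $i$.
\end{claim}

\begin{proof}
Otherwise, let $z$ be the last job of $Y$ that uses $M_0$. Then $u_z(0)\le v_0$. On $M_1$, job $z$ would precede all blocks $i\ge1$, and also block $0$ when it is delayed. So $u_z(1)\ge d_0B_0+T_0-1$, and
\begin{equation}\label{eq:Y}
v_0\ge d_0B_0+T_0-\eta.
\end{equation}
For $i\ge1$, \eqref{eq:v} gives $v_i\le d_0B_0+T_0-B_i$. Together with~\eqref{eq:blocks} and~\eqref{eq:Y}, this implies $B_i\le2\eta$. Thus $B_0\ge N-2m\eta>B_1+\eta$. By~\eqref{eq:home} and~\eqref{eq:g1}, $g_1$ uses only $M_0$. Then $d_0=1$ and $v_0=F_1\le T_0$, which contradicts~\eqref{eq:Y} because $B_0>\eta$.
\end{proof}

We now show that $g_1$ is usually on $M_0$, and that short jobs select the home of another long job only if that job is rarely there.

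\begin{claim}\label{cl:rare}
We have $e_1\le2\eps$ and $B_0\ge B_1-\eta$. For $2\le j<\ell$, if $B_j>0$ then $d_j\le5\eps$.
\end{claim}

\begin{proof}
If $e_1>2\eps$, then $v_0\ge e_1\bar Y>2N$, while $v_i\le N$ for $i\ge1$. By~\eqref{eq:blocks}, $B_0=N$. Then $g_1$ uses only $M_0$, a contradiction. So $e_1\le2\eps$. In particular $g_1$ uses $M_0$, and~\eqref{eq:home} and~\eqref{eq:g1} give $B_0\ge B_1-\eta$.

It follows that $B_1\le(N+\eta)/2$. Let $U=d_0B_0+T_1$. Then $U\ge d_0(N-B_1)\ge0.48N$. We prove the last statement by downward induction on $j$. The statement for the indices above $j$ gives $F_j\le5\eps T_j\le0.05U$. By~\eqref{eq:v},
\[
v_1\ge U-d_1T_1,\qquad v_j\le(1-d_j)U+d_1B_1+0.05\,d_jU.
\]
If $B_j>0$, then $v_j\ge v_1-\eta$. Hence $0.95\,d_jU\le d_1N+\eta\le2.1\eps N$, and $d_j\le5\eps$.
\end{proof}

\begin{claim}\label{cl:sizes}
For $2\le j<\ell$, we have $B_j\le q_{j-1}(B_1+\cdots+B_{j-1})+\eta$. For $1\le j\le\ell$, we have $T_j\le2q_jN+m\eta$.
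\end{claim}

\begin{proof}
The first bound is trivial if $B_j\le\eta$. If $B_j>\eta$, then by~\eqref{eq:home}, $g_j$ uses no foreign machine. Thus $e_j=d_j\le5\eps$ by Claim~\ref{cl:rare}. So $g_j$ uses $M_0$, and~\eqref{eq:gamble} gives
\[
B_j+F_j-\eta\le u_{g_j}(0)\le q_{j-1}(B_1+\cdots+B_{j-1})+F_j.
\]

For the second bound, let $k_1<k_2<\cdots$ be the indices $k>j$ with $B_k>\eta$. We have just seen that $e_k\le5\eps$ for each of them. Hence $B_{k_r}\le q_j(5\eps)^{r-1}N+\eta$. Every other term of $T_j$ is at most $\eta$, and summing gives the bound.
\end{proof}

The next claim provides the prize for the gamble. With probability of order $\eps$, job $g_1$ leaves $M_0$ and delays a large block on $M_1$.

\begin{claim}\label{cl:prize}
We have $d_1=e_1\ge\eps/3$, and $B_0,B_1\ge0.4N$.
\end{claim}

\begin{proof}
By Claims~\ref{cl:rare} and~\ref{cl:sizes}, $T_1\le4\eps N+m\eta\le0.05N$. So $B_0+B_1\ge0.95N$, and $B_0\ge B_1-\eta$ gives $B_0\ge0.47N$. By~\eqref{eq:v} and~\eqref{eq:blocks},
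\[
e_1(N/\eps+N)+0.05N\ \ge\ v_0\ \ge\ v_1-\eta\ \ge\ d_0B_0-\eta\ \ge\ 0.46N.
\]
Therefore $e_1\ge\eps/3$. Since $B_0>\eta$, job $g_1$ uses no foreign machine, so $d_1=e_1>0$. Thus $g_1$ uses $M_1$, which implies $B_1\ge B_0-\eta\ge0.4N$.
\end{proof}

A long job takes the gamble whenever its chance of winning is not too small.

\begin{claim}\label{cl:gamble}
Let $2\le j\le\ell$, and suppose that $q_{j-1}\ge\eps^{3(j-1)}$. Then $g_j$ uses no foreign machine, and if it uses its home then $B_j>0$. In particular, $e_j\le5\eps$.
\end{claim}

\begin{proof}
Since $d_1=e_1$, the term $i=1$ in~\eqref{eq:gamble} equals $q_{j-1}B_1$. So $u_{g_j}(0)\ge0.4\,q_{j-1}N$. By Claims~\ref{cl:rare} and~\ref{cl:sizes}, $F_j\le0.05\,T_j\le0.1\,q_{j-1}N+m\eta$. Therefore
\[
u_{g_j}(0)-F_j\ \ge\ 0.3\,\eps^{3(\ell-1)}N-m\eta\ >\ 2\eta,
\]
where the last inequality follows from~\eqref{eq:small}. The first two statements now follow from~\eqref{eq:approx} and~\eqref{eq:home}. They imply that either $e_j=0$, or $j<\ell$, $e_j=d_j$ and $B_j>0$. In the latter case Claim~\ref{cl:rare} gives $e_j\le5\eps$.
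\end{proof}

It remains to show that no long job spoils the gamble for its successors by staying on $M_0$ too often.

\begin{claim}\label{cl:alive}
For $2\le j<\ell$, we have $d_j\ge\eps^3$.
\end{claim}

\begin{proof}
We may assume $\ell\ge3$. As $q_1\ge\eps/3$, Claim~\ref{cl:gamble} applies to $g_2$, so $e_2=d_2\le5\eps$. Since $e_1=d_1\le0.02$, Claim~\ref{cl:sizes} gives
\[
B_2\le d_1B_1+\eta,\qquad T_2\le0.04\,d_2N+m\eta.
\]
Let $A=d_0B_0+d_1B_1$. By Claim~\ref{cl:prize}, $d_0+d_1=1$ and $0.4N\le A\le N$.

We start with $j=2$. The coefficient of $B_2$ in $v_1$ is $1-d_1(1-d_2)$, so
\[
v_1\ \le\ d_0B_0+\big(1-d_1(1-d_2)\big)B_2+T_2\ \le\ A-d_1^2(1-d_2)B_1+\eta+T_2.
\]
Also, $v_2\ge(1-d_2)A\ge A-d_2N$. Since $B_1>0$, we have $v_1\ge v_2-\eta$. Combining these inequalities,
\[
1.04\,d_2N+(m+2)\eta\ \ge\ d_1^2(1-d_2)B_1\ \ge\ \frac{\eps^2}{9}\cdot0.95\cdot0.4N\ \ge\ 0.042\,\eps^2N.
\]
By~\eqref{eq:small}, $d_2\ge\eps^2/30\ge\eps^3$. In particular $g_2$ uses its home, so $B_2>0$ by Claim~\ref{cl:gamble}.

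Now let $3\le j<\ell$. By~\eqref{eq:v}, $v_2\le(1-d_2)A+T_2$ and $v_j\ge(1-d_j)A$. Since $B_2>0$, we have $v_2\ge v_j-\eta$. Hence
\[
(d_2-d_j)A\ \le\ T_2+\eta\ \le\ 0.04\,d_2N+\eps^2N/1000.
\]
As $A\ge0.4N$, we obtain $d_j\ge0.9\,d_2-\eps^2/400\ge\eps^2/100\ge\eps^3$.
\end{proof}

By Claims~\ref{cl:prize} and~\ref{cl:alive}, $e_i\ge\eps^3$ for every $i<\ell$. So Claim~\ref{cl:gamble} applies to every $2\le j\le\ell$ and gives $e_j\le5\eps$. Together with $e_1\le2\eps$, this proves Theorem~\ref{thm:main}.
\end{proof}

\begin{corollary}\label{cor:m}
For every $m\ge2$, $\MPoS(\G^P_m)=\MPoA(\G^P_m)=m$.
\end{corollary}

\begin{proof}
In every mixed NE of $G(m,m,\eps)$, the expected load on $M_0$ is at least $(1-5\eps)m$. The mixed price of stability of this game is therefore at least $\frac{1-5\eps}{1+\eps}\,m$, which tends to $m$ as $\eps\to0$. The upper bound $m$ holds for every profile.
\end{proof}

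\noindent{\bf The Same Instance without Competition:}
Suppose that the jobs of $G(m,m,\eps)$ minimize only their completion times, and consider a pure equilibrium. Every anchor is first on the machine it selects, since $a_i$ can be first on $M_i$. So a machine holds at most one anchor, and its load from anchors and short jobs is at most $(m^2+m)\gamma<1$. If two long jobs shared a machine, the later one would gain by moving to a machine with no long job. Hence the makespan is at most $1+\eps$, while the optimum exceeds $1$. The loss in Corollary~\ref{cor:m} is thus entirely due to competition.

\section{The Effect of the Number of Jobs and of the Priority Lists}\label{sec:upper}

We use the following Chernoff bounds. If $L$ is a sum of independent random variables with values in $[0,1]$, and $\mu=\E[L]$, then
\begin{equation}\label{eq:chernoff}
\Pr[L\ge t]\le(e\mu/t)^t\quad\text{for }t>\mu,\qquad\Pr[L\le\mu/2]\le e^{-\mu/8}.
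\end{equation}

\subsection{The Number of Jobs}

A job's chance of winning the gamble decays exponentially with the expected load on the machine, and the prize is less than $n$ places. This leads to a logarithmic bound.

\begin{theorem}\label{thm:upper}
Let $G\in\G^P_m$ have $n$ jobs, with lengths between $p_{\min}$ and $p_{\max}$. Every mixed NE of $G$ satisfies $\E[C_{\max}]=O(W/m+p_{\max}\log n)$. Consequently, $\MPoA(G)=O(\log n)$ and $\MPoA(G)=O(\log(m\,p_{\max}/p_{\min}))$.
\end{theorem}

\begin{proof}
We may take $p_{\max}$ to be the largest length, and scale so that $p_{\max}=1$. Let $t=6W/m+4\ln(2n)$. Fix a mixed NE, and let $\mu_i$ be the expected load on $M_i$.

\begin{claim}\label{cl:load}
For every $i$, $\mu_i\le2t+3$.
\end{claim}

\begin{proof}
Assume that $\mu_i>2t+3$, and let $z$ be the last job in $\pi_i$ that uses $M_i$. For every $k$, let $L'_k$ be the load on $M_k$ from jobs other than $z$. Then $\E[L'_i]>2(t+1)$, and some $k\ne i$ has $\E[L'_k]\le W/m$. By~\eqref{eq:chernoff},
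\[
\Pr[L'_k\ge t]\le2^{-t}<\frac1{2n},\qquad\Pr[L'_i\le t+1]\le e^{-(t+1)/4}<\frac1{2n}.
\]
So $L'_k+1<L'_i$ with probability greater than $1-\frac1n$.

Consider moving $z$ from $M_i$ to $M_k$. No job follows $z$ on $M_i$, so no other job becomes earlier. If $L'_k+1<L'_i$, then $z$ becomes earlier and overtakes the job that completes on $M_i$ at time $L'_i$. Its rank then drops by at least $1$. Otherwise, its rank grows by at most $n-1$. The expected change in rank is less than $-(1-\frac1n)+\frac{n-1}{n}=0$. The expected completion time of $z$ drops as well, since $\E[L'_k]<\E[L'_i]$. This contradicts the fact that $z$ uses $M_i$.
\end{proof}

Let $L_i$ be the load on $M_i$. Since $e^x\le1+2x$ on $[0,1]$, independence gives $\E[e^{L_i}]\le e^{2\mu_i}$. Using Claim~\ref{cl:load} and $\sum_i\mu_i=W\le n$, we get
\[
\E[e^{C_{\max}}]\le1+\sum_i\big(\E[e^{L_i}]-1\big)\le1+\sum_i2\mu_ie^{2\mu_i}\le3n\,e^{4t+6}.
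\]
By Jensen's inequality, $\E[C_{\max}]\le4t+6+\ln(3n)=O(W/m+\log n)$.

The two bounds on $\MPoA(G)$ follow from $\OPT(G)\ge\max\{W/m,1\}$. For the second one, note also that $n\le W/p_{\min}$, so $\ln n\le\ln(m/p_{\min})+W/m$.
\end{proof}

Thus a ratio of $\Omega(m)$ requires $2^{\Omega(m)}$ jobs, and the ratio for unit jobs is $O(\log m)$. The dependence on $n$ is tight.

\begin{theorem}\label{thm:tight}
For $m\ge2$ and $n\ge m^3$, both $\MPoS(\G^P_{m,n})$ and $\MPoA(\G^P_{m,n})$ are $\Theta(\min\{m,\log n\})$.
\end{theorem}

\begin{proof}
The upper bound follows from Theorem~\ref{thm:upper} and the trivial bound $m$. For the lower bound, let $\ell=\min\{m,\lfloor(\log_{10}n)/24\rfloor\}$. If $\ell<2$, then $n$ is bounded by a constant and there is nothing to prove. Otherwise, $G(m,\ell,\frac1{100})$ has at most $m^2\,10^{8\ell}\le n^{2/3}n^{1/3}=n$ jobs. By Theorem~\ref{thm:main}, its mixed price of stability is at least $0.95\,\ell/2.01$.
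\end{proof}

\subsection{Global Priority List and Cost-Based Utilities}

For comparison, we record two direct consequences of the classical argument of~\cite{CV07,KMS03}. They show that a mixed price of stability linear in $m$ needs both competition and machine-dependent lists.

\begin{theorem}\label{thm:global}
Let $G\in\G^P_m$, where $m\ge3$.
\begin{enumerate}
\item If $G$ has a global priority list, then $\MPoS(G)=O(\log m/\log\log m)$.
\item If the jobs minimize only their expected completion times, then for any lists, every mixed equilibrium has $\E[C_{\max}]=O(\log m/\log\log m)\cdot\OPT(G)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Scale so that $\OPT(G)=1$. If all expected loads in a mixed profile are at most $2$, then~\eqref{eq:chernoff} gives $\Pr[C_{\max}\ge t]\le m(2e/t)^t$ for $t>2$. This implies $\E[C_{\max}]=O(\log m/\log\log m)$.

With a global list, let every job select a machine uniformly. By symmetry every job is indifferent among the machines, so this is a mixed NE. Its expected loads are $W/m\le1$.

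For the second statement, let $z$ be the last job in $\pi_i$ that uses $M_i$. Its expected waiting time on $M_i$ equals the expected load of the other jobs there. On some machine its expected waiting time is at most $W/m$. So the expected load on $M_i$ is at most $W/m+1\le2$.
\end{proof}

\section{Extension: Costs That Are Nonlinear in the Rank}\label{sec:risk}

The cost~\eqref{eq:cost} makes the jobs risk-neutral with respect to their rank. One might hope that risk-averse jobs would decline the gamble. We show that for a wide family of costs they do not.

Call $f:[1,\infty)\to\mathbb{R}$ \emph{regular} if it is differentiable, $f'>0$, and $f'(x+y)/f'(x)\to1$ as $x\to\infty$, uniformly for $y$ in every bounded subset of $[0,\infty)$. Examples are $x^\alpha$ for every $\alpha>0$, and $\ln x$. In a game with \emph{$f$-costs}, job $z$ minimizes the expectation of $f(\rank_z)+\lambda C_z$. Here $\lambda$ is any number such that $0<\lambda W\le f(x+\frac12)-f(x)$ for all $x\in[1,n]$. The preferences over pure profiles are the same as before.

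\begin{theorem}\label{thm:risk}
For every regular $f$ and every $m\ge2$, the mixed price of stability of $\G^P_m$ with $f$-costs is $m$.
\end{theorem}

\begin{proof}
The idea is to shift all relevant ranks to a range in which $f$ is almost linear. Start with $G(m,m,\eps)$, and let $n_0$ be its number of jobs. Add $R$ \emph{early jobs} of length $\sigma/(2R)$ each, where $R$ is sufficiently large. Place them at the beginning of $\pi_0$, and immediately after $a_i$ in $\pi_i$ for $i\ge1$. The early and short jobs have total length less than $\gamma$, so the optimum is still at most $1+\eps$. Fix a mixed NE.

We first check Claim~\ref{cl:anchors}. Its comparisons are made profile by profile, and they remain valid. The only step that used expected rank was to exclude a machine $M_k$ that is used by no job preceding $a_i$ in $\pi_k$. An early job could be first on such a machine, with the least possible completion time and with rank at most $(m+1)/2$. In any profile, fewer than $2m$ jobs have rank at most $m$. So some early job has rank greater than $m$ with probability at least $1-2m/R$. Since $f(m)>f(\frac{m+1}2)$, this job would deviate if $R$ is large. Thus Claim~\ref{cl:anchors} holds.

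An early job on $M_0$ completes before $t_1$. By the argument in the last paragraph of the proof of Claim~\ref{cl:anchors}, the early jobs use only $M_0$. They therefore occupy the first $R$ ranks. The blocks and the long jobs finish in the same order, and within the same intervals, as in the proof of Theorem~\ref{thm:main}.

Let $x\in[1,n_0]$ be the rank of an original job $z$ among the original jobs. After a positive affine transformation, the cost of $z$ is
\[
\frac{f(R+x)-f(R)}{f'(R)}+\frac{\lambda C_z}{f'(R)}.
\]
By regularity and the mean value theorem, for large $R$ the first term is within $\frac18$ of $x$. The second term is positive and at most $(f(R+\frac12)-f(R))/f'(R)\le\frac34$. So the transformed cost minus $x$ lies in an interval of length $1$, and~\eqref{eq:approx} holds. After Claim~\ref{cl:anchors}, the proof of Theorem~\ref{thm:main} uses the equilibrium property only through~\eqref{eq:approx}. Hence every long job is on $M_0$ with probability at least $1-5\eps$, and we conclude as in Corollary~\ref{cor:m}.
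\end{proof}

\section{Conclusions and Directions for Future Work}

On identical machines, the bound $2-\frac1m$ for rank-based utilities relies on the existence of a pure equilibrium. Over all games, even the best mixed equilibrium can be worse than the optimum by a factor arbitrarily close to $m$. A long job accepts a very late completion time in return for a small chance of overtaking a crowd, and the logarithm of the number of jobs limits the resulting damage.

Several questions remain. For unit jobs, we do not know whether the bound $O(\log m)$ is tight. For a global list, we do not know whether the bound of Theorem~\ref{thm:global} on the best equilibrium is tight, or how bad the worst equilibrium can be as a function of $m$. The LongestFirst policy is a natural first case.

Finally, our construction relies on independent choices: a long job does not know whether $M_0$ will be free. A mediator could reveal this. Does every game on identical machines have a \emph{correlated} equilibrium whose expected makespan is within a constant factor of the optimum?

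\end{document}
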